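\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\LIF}{\mathrm{LIF}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\nA}[1]{\left\|#1\right\|_{A,\alpha}}

\title{Worst-Case Errors of Spiking Neural Networks in the Alexiewicz Topology:
Sharp Bounds and the Resonance Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To find out how far a spiking neural network can amplify a disturbance, we study its worst-case output error in the leaky Alexiewicz norm. Moser and Lunglmayr showed that a leaky integrate-and-fire neuron with threshold $\vartheta$ is a quantizer in this norm, and they derived a Lipschitz-style bound with a constant $\gamma\in[2,3]$ per layer. We first show that quantization holds at all thresholds exactly for the signals with a regulated primitive. We then show that a perturbation of norm $\varepsilon$ changes the output of a neuron by at most $\varepsilon+\vartheta$, which proves their conjecture $\gamma=2$. Our main result concerns networks. For every feed-forward graph, almost all weights and every positive leakage, the worst-case error lies between $\Lambda+R$ and $\Lambda+2R-\vartheta$. Here $\Lambda$ is the worst-case error of the linear network with the same weights, and $R$ is $\vartheta$ times the sum of the absolute gains from the neurons to the output. If the weights are also nonnegative, the error equals $\Lambda+R$. As a consequence, leakage increases the zero-leakage bound at depth $L$ by a factor of at most $L+1$, and this factor is best possible.
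\end{abstract}

\section{Introduction}
Spiking neural networks (SNNs) compute with events in time. Their standard building block, the leaky integrate-and-fire (LIF) neuron, accumulates its input, forgets at a rate $\alpha$, and emits a spike when its potential reaches a threshold $\vartheta$, see~\cite{Gerstner}. Since thresholding is discontinuous, an arbitrarily small disturbance can create or remove a spike, and later layers may magnify the change. A guarantee for such a system therefore needs an error bound that holds for all inputs, however many spikes they contain.

Moser and Lunglmayr~\cite{ML,MLq} obtained bounds of this kind in a leaky version $\nA{\cdot}$ of the Alexiewicz norm~\cite{Alexiewicz}. Their central result is that LIF with \emph{reset-to-mod} maps a spike train or a piecewise continuous function to a spike train at distance at most $\vartheta$. From this they derive that LIF changes distances by at most $2\vartheta$, and that
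\begin{equation}\label{eq:old}
\nA{\LIF_{\vartheta,\alpha}(\eta+\nu)-\LIF_{\vartheta,\alpha}(\eta)}
\le\gamma(\alpha)\,\vartheta\left\lceil\nA{\nu}/\vartheta\right\rceil .
\end{equation}
The best constant satisfies $\gamma(0)=1$ and $\gamma(\alpha)\in[2,3]$ for $0<\alpha<\infty$ \cite[Theorem~3]{ML}. They call this jump a resonance phenomenon. Their network bound \cite[Theorem~4]{ML} iterates~\eqref{eq:old} and picks up a factor $\gamma(\alpha)$ in every layer. They conjecture that $\gamma(\alpha)=2$ for $0<\alpha<\infty$, and that the quantization inequality extends to all signals for which it is well defined, with the Henstock--Kurzweil integral in mind \cite[Sections~5.3 and~6]{ML}.

Later work extends quantization to essentially bounded signals with locally finitely many superimposed Dirac impulses~\cite{MLd}, and treats sparsity and reconstruction~\cite{MLs,MWL}. The quasi isometry in~\cite{MWL} still has $2\vartheta$ on both sides. To our knowledge the value of $\gamma(\alpha)$ has remained open, and no matching lower bound for networks has been given.

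We prove that $\gamma(\alpha)=2$ and identify the exact class of signals that can be quantized. We then estimate the worst-case error $E$ of an individual network. Our main result, Theorem~\ref{th:main}, states that for almost all weights and $0<\alpha<\infty$,
\[
\Lambda+R\;\le\;E\;\le\;\Lambda+2R-\vartheta ,
\]
with equality on the left when the weights are nonnegative. The upper bound holds for all weights. For layers $W^{(1)},\dots,W^{(L)}$, one output neuron, and perturbations of norm at most $\varepsilon$ in each input channel, the two quantities are
\[
\Lambda=\varepsilon\,\|W^{(L)}\cdots W^{(1)}\|_1,\qquad
R=\vartheta\Big(1+\sum_{l=2}^{L}\|W^{(L)}\cdots W^{(l)}\|_1\Big).
\]
No factor is lost per layer, and absolute values are taken after the matrices have been multiplied. The harder part is the lower bound. It requires driving all neurons to their worst states at the same moment, possibly through a single input channel.

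Several ingredients are classical. Distributions with regulated primitives were studied by Talvila~\cite{Talvila}, who identified them as the Alexiewicz completion of the signed Radon measures. Writing an SNN as a linear map plus propagated residual potentials is familiar from network conversion~\cite{Rueckauer}. Our comparison of two neurons resembles the usual argument for the play operator of hysteresis theory~\cite{BS}. The lower bound uses Kronecker's theorem~\cite{HW} and the idea of expansions in non-integer bases~\cite{Renyi}, which is also used in analog-to-digital conversion~\cite{DDGV}.

Section~\ref{s:prelim} sets up the model. Section~\ref{s:single} deals with a single neuron, and Section~\ref{s:net} with networks and resonance. There we also give a lower bound for networks with one hidden layer that needs no genericity assumption. Section~\ref{s:eval} tests the hypotheses and constants on explicit examples. The constructions behind the lower bounds are carried out in the appendices.

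\section{Preliminaries}\label{s:prelim}
Let $\vartheta>0$ and $0\le\alpha<\infty$. We write $[x]=\sgn(x)\lfloor|x|\rfloor$ for truncation and $\{x\}=x-\lfloor x\rfloor$ for the fractional part. For $s\in\Z$ and $u\in\R$,
\begin{equation}\label{eq:trunc}
[s+u]=s\quad\Longleftrightarrow\quad |u|<1\ \text{ and }\ su\ge0 .
\end{equation}

A \emph{signal} is a distribution $\eta=F'+\alpha F$, where $F\in L^\infty_{\mathrm{loc}}(\R)$ vanishes on $(-\infty,0)$. The \emph{leaky primitive} $F$ is the convolution of $\eta$ with $e^{-\alpha t}1_{t\ge0}$, and
\[
\nA{\eta}:=\|F\|_{L^\infty}\in[0,\infty].
\]
We call $\eta$ \emph{regulated} if $F$ has a right-continuous version with finite left limits. We always use this version, for which $\nA\eta=\sup_t|F(t)|$. A \emph{spike train} is a locally finite sum $\sum_ja_j\delta_{t_j}$ with $t_j\ge0$. Its leaky primitive is $\sum_{t_j\le t}a_je^{-\alpha(t-t_j)}$, so it is regulated. On finite spike trains the norm agrees with that of~\cite{ML}.

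For regulated $\eta$, the output $\LIF_{\vartheta,\alpha}(\eta)=\sum_{k\ge1}s_k\delta_{t_k}$ of the \emph{reset-to-mod} neuron is defined by $t_0=-1$ and
\begin{equation}\label{eq:LIF}
t_{k+1}=\inf\{t>t_k:\ |F(t)-Q_k(t)|\ge\vartheta\},\qquad
s_{k+1}=\vartheta\big[(F-Q_k)(t_{k+1})/\vartheta\big].
\end{equation}
Here $Q_k$ is the leaky primitive of the first $k$ output spikes, and the recursion stops if the set is empty. If $Q$ is the leaky primitive of the whole output, then $u=F-Q$ is the membrane potential, taken after the reset at firing times. Since $\LIF_{\vartheta,\alpha}(\vartheta\eta)=\vartheta\,\LIF_{1,\alpha}(\eta)$, we may rescale to $\vartheta=1$.

A feed-forward SNN has input channels $p=1,\dots,d$ and neurons $i=1,\dots,n$. It is given by $B\in\R^{n\times d}$ and a strictly lower triangular $W\in\R^{n\times n}$ through
\[
\psi_i=\LIF_{\vartheta,\alpha}\Big(\sum_pB_{ip}\eta_p+\sum_{j<i}W_{ij}\psi_j\Big).
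\]
We assume that every neuron has a nonzero incoming weight, so that it can be reached from an input. The output is $\psi_n$; any other neuron can be treated by deleting the later ones. Put
\[
G=(I-W)^{-1}=I+W+\dots+W^{n-1},\qquad H=GB .
\]
The \emph{gain} $G_{ij}$ is the sum of the weight products over all paths from neuron $j$ to neuron $i$, and $G_{ii}=1$. The gain $H_{ip}$ is the corresponding sum for channel $p$.

Let $F$ and $Q$ now be the vectors of leaky primitives of the $\eta_p$ and the $\psi_i$. The vector of potentials is $u=BF+WQ-Q$. A tilde marks the run with perturbed input $\eta+\nu$, and $N$ denotes the leaky primitive of $\nu$. Then
\begin{equation}\label{eq:linear}
Q=HF-Gu,\qquad \tilde Q-Q=HN+G(u-\tilde u).
\end{equation}

Finally, let $\vartheta=1$ and let the input consist of spikes $a(t)\in\R^d$ at the times $t\,\Delta t$, $t=1,2,\dots$ On such a grid we index all quantities by $t$. With $\beta=e^{-\alpha\Delta t}$ and $u(0)=0$, the emitted amplitudes $s(t)\in\Z^n$ satisfy
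\begin{equation}\label{eq:grid}
s(t)+u(t)=\beta u(t-1)+Ba(t)+Ws(t),\qquad s(t)=[s(t)+u(t)].
\end{equation}
As $W$ is strictly lower triangular, these equations determine $s(t)$ and $u(t)$ uniquely.

\section{Which Signals Does LIF Quantize, and How Stably?}\label{s:single}

\subsection{Regulated Signals}
The only obstacle to quantization is that firing times might accumulate. Left limits of $F$ rule this out.

\begin{theorem}[Quantization of Regulated Signals]\label{th:quant}
If $\eta$ is regulated, then for every $\vartheta>0$ the recursion~\eqref{eq:LIF} defines a spike train, and $|u(t)|<\vartheta$ for all $t$. In particular,
\begin{equation}\label{eq:quant}
\nA{\LIF_{\vartheta,\alpha}(\eta)-\eta}\le\vartheta .
\end{equation}
Conversely, if a signal lies within distance $\vartheta$ of some spike train for every $\vartheta>0$, then it is regulated.
\end{theorem}

\begin{proof}
Put $r_k=(F-Q_k)(t_k)$. By~\eqref{eq:trunc}, $|r_k|<\vartheta$. Right-continuity gives $t_{k+1}>t_k$, and also $|(F-Q_k)(t_{k+1})|\ge\vartheta$ if $t_{k+1}$ is finite. By definition $|F-Q_k|<\vartheta$ on $[t_k,t_{k+1})$. It remains to exclude $t_k\uparrow t^*<\infty$.

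In that case $F(t_k)\to F(t^*-)$, so $Q_k(t_k)=F(t_k)-r_k$ is bounded. Hence
\[
d_k:=(F-Q_k)(t_{k+1})-r_k
=F(t_{k+1})-F(t_k)+\big(1-e^{-\alpha(t_{k+1}-t_k)}\big)Q_k(t_k)\longrightarrow0 .
\]
Choose $k$ with $|d_k|,|d_{k+1}|<\vartheta/2$. Then $\vartheta\le|r_k+d_k|<3\vartheta/2$, so the reset leaves $|r_{k+1}|<\vartheta/2$. This gives $|r_{k+1}+d_{k+1}|<\vartheta$, although the neuron fires at $t_{k+2}$, a contradiction.

For the converse, $F$ is the $L^\infty$-limit of leaky primitives of spike trains. These are right-continuous, so they form a uniform Cauchy sequence. Their uniform limit is a version of $F$ that is right-continuous with left limits.
\end{proof}

Suppose that $\eta=V'$, where $V$ vanishes on $(-\infty,0)$ and is right-continuous with left limits. Then $F(t)=V(t)-\alpha\int_0^te^{-\alpha(t-\tau)}V(\tau)\,d\tau$, so $\eta$ is regulated. This covers all locally Henstock--Kurzweil integrable functions on $[0,\infty)$, bounded or not, because their indefinite integrals are continuous. It also covers signed Radon measures and sample paths of white noise. Note that~\eqref{eq:quant} cannot be made strict in general: for $\alpha=0$ and a constant positive input, $u$ is a sawtooth with supremum $\vartheta$.

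\subsection{Sharp Quasi Isometry}
Two potentials can differ by almost $2\vartheta$. At the moments when the output error jumps upwards, however, the sign condition in~\eqref{eq:trunc} saves one $\vartheta$.

\begin{theorem}[Joint Bound on Input and Threshold Perturbation]\label{th:single}
Let $\eta,\nu$ be regulated and $\vartheta,\tilde\vartheta>0$. Let $D$ be the leaky primitive of $\LIF_{\tilde\vartheta,\alpha}(\eta+\nu)-\LIF_{\vartheta,\alpha}(\eta)$. Then
\[
|D(t)|<\nA{\nu}+\max\{\vartheta,\tilde\vartheta\}\qquad\text{for all }t .
\]
\end{theorem}

\begin{proof}
Call the right-hand side $c$ and assume it is finite. Exchanging the two runs changes the sign of $D$, so it suffices to show $D<c$. The function $D$ starts at $0$. Between firing times it keeps its sign and $|D|$ does not increase. If the claim fails, there is therefore a first firing time $t$ with $D(t)\ge c$, and $D(t-)<c$.

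The amplitudes $s,\tilde s$ emitted at $t$, one of which may be zero, thus satisfy $\tilde s>s$. If $\tilde s>0$, then $\tilde u(t)\ge0$ by~\eqref{eq:trunc}, and so $u(t)-\tilde u(t)<\vartheta$. Otherwise $s<0$, so $u(t)\le0$ and $u(t)-\tilde u(t)<\tilde\vartheta$. In both cases $D(t)=N(t)+u(t)-\tilde u(t)<c$, a contradiction.
\end{proof}

For $\nu=0$ and $\tilde\vartheta=\vartheta+\varepsilon$ this lowers the bound $2\vartheta+\varepsilon$ of \cite[Corollary~3]{ML} to $\vartheta+\varepsilon$. For equal thresholds it settles the conjecture on $\gamma$.

\begin{corollary}[Quasi Isometry and the Value of $\gamma$]\label{cor:gamma}
For regulated $\eta$ and $\nu$,
\[
\nA\nu-2\vartheta\le\nA{\LIF_{\vartheta,\alpha}(\eta+\nu)-\LIF_{\vartheta,\alpha}(\eta)}\le\nA\nu+\vartheta .
\]
Moreover, $\gamma(\alpha)=2$ for $0<\alpha<\infty$.
\end{corollary}

\begin{proof}
The two inequalities follow from~\eqref{eq:quant} and Theorem~\ref{th:single}. Since $x+1\le2\lceil x\rceil$ for $x>0$, we get $\gamma(\alpha)\le2$. The reverse inequality is part of \cite[Theorem~3]{ML}.
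\end{proof}

The constant on the left is optimal, since $a\delta_0$ and $-a\delta_0$ both produce no spike for $0<a<\vartheta$. The next section shows that for $\alpha>0$ the bound on the right is optimal at every positive perturbation size.

\section{Additive Errors and Resonance in Networks}\label{s:net}
Fix $\varepsilon_1,\dots,\varepsilon_d>0$. The \emph{worst-case error} of a network is
\[
E:=\sup\Big\{\|\tilde\psi_n-\psi_n\|_{A,\alpha}:\ \eta_p,\nu_p\text{ regulated and }\nA{\nu_p}\le\varepsilon_p\text{ for all }p\Big\}.
\]
All our lower bounds use finite spike trains only, so the results also hold if the supremum is restricted to these, as in~\cite{ML}. We compare $E$ with
\[
\Lambda:=\sum_{p=1}^d|H_{np}|\,\varepsilon_p,\qquad R:=\vartheta\sum_{i=1}^n|G_{ni}| .
\]
Let $\bar\Lambda$ and $\bar R$ be the same quantities for the network in which every weight is replaced by its absolute value.

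We call a network \emph{incommensurable} if the $n$ rows of $H$ are linearly independent over $\mathbb Q$. On any fixed graph this holds for Lebesgue almost all weights. To see this, let $0\ne m\in\Z^n$. The entry $(m^{\mathsf T}H)_p$ is a polynomial in the edge weights, to which each path from $p$ to a neuron $i$ contributes its own monomial with coefficient $m_i$. Every neuron can be reached from an input, so this polynomial is nonzero for some $p$. The exceptional weights therefore lie in a countable union of null sets.

By~\eqref{eq:linear}, a large error arises if $u_i-\tilde u_i$ is close to $\vartheta\sgn G_{ni}$ for all $i$ at once. We first design the difference between the two runs, and then find an input that produces it. Let $\vartheta=1$ and work on a grid as in~\eqref{eq:grid}. A \emph{plan} is a sequence of steps $(b(t),k(t))\in\R^d\times\Z^n$, $t=1,\dots,T$, such that the vectors defined by $N(0)=0$, $z(0)=0$ and
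\begin{equation}\label{eq:plan}
N(t)=\beta N(t-1)+b(t),\quad y(t)=Bb(t)+Wk(t),\quad z(t)=\beta z(t-1)+k(t)-y(t)
\end{equation}
satisfy $|N_p(t)|\le\varepsilon_p$ and $|z_i(t)|<1$ for all $p,i,t$. Here $b$ is the perturbation, $k$ is the intended value of $\tilde s-s$, and $z$ is the intended value of $u-\tilde u$. The following two lemmas are proved in Appendices~\ref{A:real} and~\ref{A:steer}.

\begin{lemma}[Realization of Plans]\label{lem:real}
Let the network be incommensurable and $0<\beta\le1$. For every plan there are $a(1),\dots,a(T)\in\R^d$ such that the runs with inputs $a$ and $a+b$ satisfy $\tilde s(t)-s(t)=k(t)$ and $u(t)-\tilde u(t)=z(t)$ for $t=1,\dots,T$.
\end{lemma}

\begin{lemma}[Steering by Leakage]\label{lem:steer}
Let the network be incommensurable and $1/2\le\beta<1$. Let $\xi\in\R^d$ with $|\xi_p|\le\varepsilon_p$, let $\tau\in[-1,1]^n$ and $\kappa>0$. Then there is a plan with $N(T)=\xi$ and $|z_i(T)-\tau_i|\le\kappa$ for all $i$.
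\end{lemma}

\begin{theorem}[Worst-Case Error of SNNs]\label{th:main}\leavevmode
\begin{itemize}
\item[(i)] For all weights and all $0\le\alpha<\infty$,
\[
E\le\min\{\bar\Lambda+\bar R,\ \Lambda+2R-\vartheta\}.
\]
\item[(ii)] If the network is incommensurable and $0<\alpha<\infty$, then
\[
E\ge\Lambda+R .
\]
This remains true if inputs and perturbations are restricted to finite spike trains on any fixed grid with $e^{-\alpha\Delta t}\ge1/2$.
\item[(iii)] If in (ii) the weights are nonnegative, then $E=\Lambda+R$. The same holds whenever any two paths from a common channel or neuron to the output have weight products of equal sign.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume $\vartheta=1$.

(i) Let $E_i$ be the worst-case error of neuron $i$. Theorem~\ref{th:single} gives
\begin{equation}\label{eq:rec}
E_i\le\sum_p|B_{ip}|\,\varepsilon_p+\sum_{j<i}|W_{ij}|\,E_j+1 .
\end{equation}
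Solving this triangular system yields $E\le\bar\Lambda+\bar R$.

By~\eqref{eq:linear}, the input of neuron $n$ has the leaky primitive
\[
Q_n+u_n=(HF)_n-\sum_{i<n}G_{ni}u_i .
\]
Since $|u_i-\tilde u_i|<2$ by Theorem~\ref{th:quant}, the inputs of this neuron in the two runs differ in norm by at most $\Lambda+2(R-1)$. Theorem~\ref{th:single} gives $E\le\Lambda+2R-1$.

(ii) Take any grid with $\beta\ge1/2$. Apply Lemma~\ref{lem:steer} with $\xi_p=\varepsilon_p\sgn H_{np}$ and $\tau_i=\sgn G_{ni}$, and realize the plan by Lemma~\ref{lem:real}. The perturbation has norm at most $\varepsilon_p$ in channel $p$, and~\eqref{eq:linear} gives
\[
E\ge(\tilde Q-Q)_n(T)=(H\xi)_n+(Gz(T))_n\ge\Lambda+(1-\kappa)R .
\]
Now let $\kappa\to0$.

(iii) No cancellation occurs in the path sums $H_{np}$ and $G_{ni}$. Hence $\bar\Lambda=\Lambda$ and $\bar R=R$, and the bounds in (i) and (ii) coincide.
\end{proof}

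A single neuron with input weight $1$ is incommensurable, so its worst-case error is exactly $\varepsilon_1+\vartheta$ for $\alpha>0$. In general, the value in (iii) does not depend on $\alpha>0$. For these networks the dependence on leakage is thus a single jump at $\alpha=0$. We now determine how large the jump can be.

\begin{corollary}[Resonance Constant at Depth $L$]\label{cor:res}
Let $\vartheta=1$, let $L$ be the largest number of neurons on a directed path, and define recursively
\[
M_i=\Big\lceil\sum_p|B_{ip}|\,\varepsilon_p+\sum_{j<i}|W_{ij}|\,M_j\Big\rceil .
\]
For $\alpha=0$ we have $E\le M_n$, with equality for incommensurable networks with nonnegative weights. For $0<\alpha<\infty$ we have
\[
E\le(L+1)\,M_n ,
\]
and the factor $L+1$ is best possible for every $L$ and every such $\alpha$.
\end{corollary}

\begin{proof}
For $\alpha=0$ the function $D$ in Theorem~\ref{th:single} is integer-valued, so $|D|\le\lceil\|\nu\|_{A,0}\rceil$. This is the bound $\gamma(0)=1$ of~\cite{ML}, and it gives $E_i\le M_i$ by induction. For nonnegative weights, the single step $b=(\varepsilon_p)_p$, $k=(M_i)_i$ is a plan, because $z(1)\in[0,1)^n$. Lemma~\ref{lem:real} then gives equality.

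Let $\alpha>0$, and let $l_i$ be the largest number of neurons on a path ending in $i$. We show $E_i\le(l_i+1)M_i$ by induction. If $W_{ij}\ne0$ then $l_j+1\le l_i$, so~\eqref{eq:rec} gives $E_i\le l_iM_i+1$. The claim follows since $M_i\ge1$.

Finally, take one channel with $\varepsilon_1=1$ and a chain of $L$ neurons in which every weight equals a transcendental $w\in(0,1)$. Its gains $w,\dots,w^L$ are independent over $\mathbb Q$, and $M_L=1$. Theorem~\ref{th:main} gives $E=1+w+\dots+w^L$, which tends to $L+1$ as $w\to1$.
\end{proof}

A network with rational weights and more neurons than channels is never incommensurable. With one hidden layer, leakage can take over the role of this hypothesis. The proof is in Appendix~\ref{A:shallow}.

\begin{theorem}[One Hidden Layer with Arbitrary Weights]\label{th:shallow}
Let $0<\alpha<\infty$, and let the neurons $1,\dots,n-1$ receive input from the channels only. If the rows $B_1,\dots,B_{n-1}$ are nonzero and $B_i\ne\pm B_j$ for $i\ne j$, then
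\[
\Lambda+R-3\vartheta\le E\le\Lambda+2R-\vartheta .
\]
\end{theorem}

Since LIF is odd, hidden neurons with $B_i=\pm B_j$ satisfy $\psi_i=\pm\psi_j$ and can be merged without changing the output. After this reduction, Theorem~\ref{th:shallow} applies to every network with one hidden layer.

\section{Evaluation}\label{s:eval}
We examine the bounds on examples that can be computed by hand. Throughout, $\vartheta=1$, $d=1$ and $\varepsilon=\varepsilon_1$.

\subsection{Growth with Depth}
For the chain in the proof of Corollary~\ref{cor:res} with $w$ close to $1$, the true error is about $L+1$. The bound of \cite[Theorem~4]{ML} is $2^{L+1}$ even with $\gamma=2$.\footnote{The layer map is printed there as $\lceil\gamma x\rceil$. We read it as $\gamma\lceil x\rceil$, which is what~\eqref{eq:old} yields. For one neuron with weight $1/10$ and $\varepsilon=1$, the printed form would give the bound $1$, whereas $E=11/10$.} One can also iterate the quasi isometry of \cite[Corollary~1]{ML}. This gives $\bar\Lambda+2\bar R$, which is about $2L+1$ here.

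For $w=1$, every neuron after the first receives integer spikes and copies them. Then $E=2$ for every $L$ and $\alpha>0$, although $\Lambda+R=L+1$. So Theorem~\ref{th:main}(ii) needs some hypothesis on the weights.

\subsection{The Factor Two for Signed Weights}
Let $x>1$ be transcendental and $\varepsilon=2$. Take $B=(1,x,0)^{\mathsf T}$, $W_{21}=0$, $W_{31}=x+1/x$ and $W_{32}=-1$. Then $H=(1,x,1/x)^{\mathsf T}$, so the network is incommensurable, with $\Lambda=2/x$ and $R=x+1/x+2$.

On the inputs $\pm(\lfloor x\rfloor/x)\delta_0$, the first neuron is silent, the second emits $\pm\lfloor x\rfloor$, and the third emits $\mp\lfloor x\rfloor$. Hence $E\ge2\lfloor x\rfloor$ and $(E-\Lambda)/R\to2$ as $x\to\infty$. Together with Theorem~\ref{th:main}(iii), this shows that neither coefficient of $R$ in $\Lambda+R\le E\le\Lambda+2R-\vartheta$ can be improved for incommensurable networks.

\subsection{Coarse Time Grids}
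The condition $\beta\ge1/2$ in Theorem~\ref{th:main}(ii) is sharp, even for one neuron with weight $1$. Let $\beta<1/2$ and $\varepsilon=\beta^m/2$, with $m\ge1$ so large that $\beta(1+\varepsilon)<1/2$. Let $X$ be the closure of the set of values that $D=\tilde Q-Q$ takes at grid times, over all inputs and perturbations on the grid with $\nA\nu\le\varepsilon$.

Theorem~\ref{th:single} gives $X\subset[-1-\varepsilon,1+\varepsilon]$, and $D(t)-\beta D(t-1)\in\Z$ gives $X\subset\Z+\beta X$. Hence every $x\in X$ is at distance less than $1/2$ from an integer $k$, and $(x-k)/\beta\in X$. If $1+\varepsilon$ were in $X$, then so would be $\beta^{m-1}/2,\dots,\beta^0/2$. This is impossible, since $1/2\notin X$. As $X$ is compact and symmetric, the worst-case error on this grid is strictly less than $1+\varepsilon$.

\section{Outlook and Conclusion}
LIF with \emph{reset-to-mod} quantizes exactly the regulated signals, and each neuron adds at most one threshold to the error it receives. With any positive leakage and almost any weights, all neurons can add their threshold at the same moment. This explains the resonance observed in~\cite{ML} and fixes its largest size at depth $L$ as $L+1$.

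Three questions remain open. When path weights cancel, we determine $E-\Lambda$ only up to a factor of two. Our lower bounds do not cover deep networks with rationally dependent gains. Finally, the extremal inputs have large amplitudes, and the worst-case error may be smaller if the amplitudes are bounded.

\appendix
\section{Proof of Lemma~\ref{lem:real}}\label{A:real}
We use Kronecker's theorem \cite[Theorem~444]{HW}: if the coordinates of $h\in\R^n$ are linearly independent over $\mathbb Q$, then for every $\lambda_0$ the set $\{\lambda h-s:\lambda>\lambda_0,\ s\in\Z^n\}$ is dense in $\R^n$.

For $0\ne m\in\Z^n$ we have $m^{\mathsf T}H\ne0$. Choosing $a^0\in\R^d$ outside countably many hyperplanes, we obtain a vector $h=Ha^0$ whose coordinates are independent over $\mathbb Q$. Put $\sigma_i=\sgn h_i\in\{\pm1\}$ and
\[
C=\{u\in\R^n:\ 0<\sigma_iu_i<1\text{ for all }i\}.
\]

We argue by induction on $t$ and assume $u(t-1)-\tilde u(t-1)=z(t-1)$. Since $|z_i(t)|<1$ for all $i$, the set $U=C\cap(C+z(t))$ is nonempty, bounded and open. So is $G(U-\beta u(t-1))$. By Kronecker's theorem there are arbitrarily large $\lambda$ and vectors $s\in\Z^n$, $v\in U$ with
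\[
\lambda h-s=G\big(v-\beta u(t-1)\big).
\]
The right-hand side is bounded, so we may take $\lambda$ so large that $\sigma_is_i\ge|k_i(t)|$ for all $i$. Set $a(t)=\lambda a^0$. Multiplying by $I-W$ gives
\[
s+v=\beta u(t-1)+Ba(t)+Ws .
\]
Put $\tilde s=s+k(t)$ and $\tilde v=v-z(t)$. By~\eqref{eq:plan},
\[
\tilde s+\tilde v=s+v+y(t)-\beta z(t-1)=\beta\tilde u(t-1)+B\big(a(t)+b(t)\big)+W\tilde s .
\]
We have $v,\tilde v\in C$ and $\sigma_is_i,\sigma_i\tilde s_i\ge0$. So~\eqref{eq:trunc} yields $[s+v]=s$ and $[\tilde s+\tilde v]=\tilde s$. By uniqueness in~\eqref{eq:grid}, the pairs $(s,v)$ and $(\tilde s,\tilde v)$ are the spikes and potentials of the two runs at step $t$. \qed

\section{Proof of Lemma~\ref{lem:steer}}\label{A:steer}
We first steer one coordinate against an arbitrary known sequence $y$.

\begin{lemma}[Steering One Neuron]\label{lem:scalar}
For $1/2\le\beta<1$ and $\kappa>0$ there is an $m\ge2$ with the following property. Let $z_0,y_1,\dots,y_m\in\R$ with $\beta z_0-y_1\notin\Z$, and let $\tau\in[-1,1]$. Then there are integers $k_1,\dots,k_m$ such that $z_t=\beta z_{t-1}+k_t-y_t$ lies in $(-1,1)$ for $1\le t\le m$, and $|z_m-\tau|\le\kappa$.
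\end{lemma}

\begin{proof}
Define
\[
P_1=\beta z_0-y_1+\Z,\qquad S_t=P_t\cap(-1,1),\qquad P_{t+1}=\beta S_t-y_{t+1}+\Z .
\]
Then $S_t$ is the set of attainable values of $z_t$. We also view $P_t$ as a finite subset of the circle $\R/\Z$. If $P_t$ contains a non-integer, then $S_t$ contains two points at distance $1$. In that case $P_{t+1}$ has at least two points on the circle, and so contains a non-integer. Thus for $t\ge2$ the set $P_t$ cuts the circle into at least two arcs. Let $g_t\ge g_t'$ be the two largest arc lengths.

The numbers $1-\max S_t$ and $1+\min S_t$ are the lengths of two parts of one arc if $0\notin P_t$, and of two different arcs if $0\in P_t$. Their sum is therefore at most $g_t+g_t'$. So the set $\beta S_t-y_{t+1}$ spans an interval of length at least
\[
\beta(2-g_t-g_t')\ge1-(g_t+g_t')/2 ,
\]
and its consecutive points are at most $\beta g_t$ apart. Projecting to the circle, we see that all arcs of $P_{t+1}$ have length at most $\beta g_t$, except possibly one of length at most $(g_t+g_t')/2$. Hence
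\[
g_{t+1}\le\max\{\beta g_t,\,(g_t+g_t')/2\}\le g_t,\qquad g_{t+1}'\le\beta g_t .
\]
Applying the first inequality once more gives $g_{t+2}\le\frac{1+\beta}{2}\,g_t$. So $g_m\le\kappa$ for some $m$ that depends only on $\beta$ and $\kappa$. Every point of $[-1,1]$ is within distance $g_m$ of $S_m$.
\end{proof}

We turn to the network and begin with two observations on extending a plan by one step.

First, the \emph{idle} step $(b,k)=(0,0)$ is always allowed, and it multiplies $N$ and $z$ by $\beta$. Moreover, $y_i$ depends only on $b$ and $k_1,\dots,k_{i-1}$. A step that has been chosen admissibly for the channels and the first few neurons can therefore be completed: take each further $k_i$ to be an integer nearest to $y_i-\beta z_i$.

Second, fix $b$. Admissible choices of $k_1,\dots,k_{i-1}$ satisfy $|k_l-y_l|<2$. By induction on $i$, the value $y_i$ then lies in a finite set that depends on $b$ and the weights, but not on the current $z$. So there is a $\rho(b)\in(0,1)$ such that every such value, for every $i$, is an integer or has distance at least $\rho(b)$ from $\Z$. It follows that
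\begin{equation}\label{eq:nonzero}
0<|z_i|<\rho(b)\quad\Longrightarrow\quad\beta z_i-y_i\notin\Z .
\end{equation}
In that case the new value of $z_i$ is again nonzero.

\paragraph{Step 1: making all coordinates nonzero.}
Start with the empty plan. As long as some coordinate of $z$ vanishes, let $i$ be the first such index. We choose $b$ as below, idle until $|z_l|<\rho(b)$ for all $l$, and then append a step with $y_i\notin\Z$.
\begin{itemize}
\item Case A. Some $W_{ij}$ is not an integer. Take the largest such $j$. Since $j<i$, we have $z_j\ne0$. Choose $b=0$, $k_l=0$ for $l<j$, and $k_j=-\sgn z_j$. Then $y_l=0$ for $l\le j$, and the new $z_j$ equals $\beta z_j-\sgn z_j\in(-1,1)$. Complete the step. By the choice of $j$, we have $y_i\equiv\pm W_{ij}\pmod1$.
\item Case B. Row $i$ of $W$ is integral. Then $B_{ip}\ne0$ for some $p$, because otherwise $H=B+WH$ would give an integer relation between the rows of $H$. Choose $b$ supported on channel $p$, with $|b_p|\le(1-\beta)\varepsilon_p$ and $0<|B_{ip}b_p|<1$. This keeps $|N_p|\le\varepsilon_p$. Complete the step. Then $y_i\equiv B_{ip}b_p\pmod1$.
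\end{itemize}
In both cases the new $z_i=k_i-y_i$ is nonzero, and $z_1,\dots,z_{i-1}$ stay nonzero by~\eqref{eq:nonzero}. After at most $n$ rounds all coordinates are nonzero.

\paragraph{Step 2: steering.}
Idle until $0<|z_i|<\rho(0)$ for all $i$, and append $m$ steps, with $m$ from Lemma~\ref{lem:scalar}. Put $b=0$ in all of them except the last, where $b(T)=\xi-\beta N(T-1)$. The constraints on $N$ hold, and $N(T)=\xi$.

Now treat the neurons in the order $i=1,\dots,n$. When we reach neuron $i$, the values of $y_i$ in all $m$ steps are already determined. In the first of these steps $b=0$, so $\beta z_i-y_i\notin\Z$ by~\eqref{eq:nonzero}. Lemma~\ref{lem:scalar} provides values of $k_i$ that keep $|z_i|<1$ and give $|z_i(T)-\tau_i|\le\kappa$. \qed

\section{Proof of Theorem~\ref{th:shallow}}\label{A:shallow}
The upper bound is Theorem~\ref{th:main}(i). For the lower bound let $\vartheta=1$ and $0<\kappa<1/2$. We may assume $r:=n-1\ge1$, since Theorem~\ref{th:main}(ii) covers $n=1$. The indices $i,j$ range over the hidden neurons.

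Avoiding finitely many hyperplanes, choose $a^0\in\R^d$ such that the numbers $h_i=B_ia^0$ are nonzero and have pairwise different absolute values. Scale $a^0$ so that $|h_i|<1$ and $|a^0_p|\le\kappa\varepsilon_p$. For now, fix $\nu=a^0\delta_0$. Call the pair of hidden potentials $(u(t),\tilde u(t))\in\R^{2r}$ a \emph{reachable state} if $\eta$ consists of finitely many spikes, none later than $t\ge0$. Let $X$ be the closure of the set of reachable states in the torus $(\R/\Z)^{2r}$. It contains $(0,h)$. We show that $X$ is the whole torus.

\paragraph{Step 1: moves inside $X$.}
An additional spike $\lambda a^0$ in $\eta$, placed after an arbitrarily short delay, adds $\lambda h$ to both potentials modulo $1$. Hence $X$ is invariant under translation by $(\lambda h,\lambda h)$ for all $\lambda\in\R$. For $(x,\tilde x)\in X$ put
\[
U_i(\lambda)=\{x_i+\lambda h_i\}-1_{\lambda h_i<0},\qquad
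\tilde U_i(\lambda)=\{\tilde x_i+\lambda h_i\}-1_{\lambda h_i<0}.
\]
Suppose that $|\lambda h_i|>1$ for all $i$ and that none of these fractional parts is zero. This holds for almost all $\lambda$ outside a bounded interval. Before the reset, both potentials of neuron $i$ then have the sign of $\lambda h_i$. So $(U(\lambda),\tilde U(\lambda))$ is a limit in $\R^{2r}$ of reachable states. Since $\alpha>0$, waiting multiplies a state by any desired factor $1-\mu\in(0,1)$. Translating back, we get
\begin{equation}\label{eq:move}
(x,\tilde x)-\mu\big(U(\lambda),\tilde U(\lambda)\big)\in X\qquad(0<\mu<1).
\end{equation}

\paragraph{Step 2: $X$ is the whole torus.}
Fix $x^*\in\R^r$ and $z_i^*\in(0,1)\setminus\{1/2\}$. The points $(x^*,x^*-z^*)$ are dense in the torus, so it suffices to show that they belong to $X$. For $0<z<1$ let
\[
\phi_i(z)=-z_i^*\log z-(1-z_i^*)\log(1-z),\qquad \phi_i'(z)=\frac{z-z_i^*}{z(1-z)},
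\]
and put $\phi_i(0)=\infty$. Choose $0<c<\min_i|\phi_i'(1/2)|$ and define
\[
\Phi(x,\tilde x)=\sum_i\Big(\phi_i(\{x_i-\tilde x_i\})+c\operatorname{dist}(x_i-x_i^*,\Z)^2\Big).
\]
This is a continuous map from the torus to $[0,\infty]$, and it is finite at $(0,h)$. It therefore attains a finite minimum on $X$ at some point $(x,\tilde x)$. Choose representatives with $|x_i-x_i^*|\le1/2$ and $z_i:=x_i-\tilde x_i\in(0,1)$.

Near this point, $\Phi$ is at most the smooth function $\sum_i\big(\phi_i(x_i-\tilde x_i)+c(x_i-x_i^*)^2\big)$, with equality at the point itself. The partial derivatives of the smooth function there are
\[
q_i=\phi_i'(z_i)+2c(x_i-x_i^*),\qquad\tilde q_i=-\phi_i'(z_i).
\]
Minimality and~\eqref{eq:move} with $\mu\to0$ give
\[
Y(\lambda):=\sum_i\big(q_iU_i(\lambda)+\tilde q_i\tilde U_i(\lambda)\big)\le0
\]
for almost all $\lambda$ outside a bounded interval. Write $\mathcal M(f)=\lim_{K\to\infty}\frac1{2K}\int_{-K}^Kf(\lambda)\,d\lambda$. The fractional parts and the indicators all have mean $1/2$, so $\mathcal M(Y)=0$. Because of the sign of $Y$, also $\mathcal M(|Y|)=0$.

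Suppose that some pair $(q_j,\tilde q_j)$ is nonzero, and among these take $j$ with $|h_j|$ smallest. For $\theta\in\R$, multiply $Y$ by $\sin2\pi(\lambda h_j+\theta)$ and take the mean, which must vanish. The Fourier series of $\{y\}$ is $\frac12-\sum_{m\ge1}\frac{\sin2\pi my}{\pi m}$. Constants and indicators contribute nothing to the mean. Neither do the other indices $i$ that occur in $Y$, since their frequencies $m|h_i|$ exceed $|h_j|$. We obtain
\[
q_j\cos2\pi(x_j-\theta)+\tilde q_j\cos2\pi(\tilde x_j-\theta)=0\qquad\text{for all }\theta .
\]
As $0<z_j<1$, this forces $z_j=1/2$ and $q_j=\tilde q_j$. But then $|\phi_j'(1/2)|=c\,|x_j-x_j^*|\le c/2$, contrary to the choice of $c$. So $q=\tilde q=0$, which means $z=z^*$ and $x=x^*$.

\paragraph{Step 3: the last spike.}
Put $b_p=(1-\kappa)\varepsilon_p\sgn H_{np}$, and fix $\lambda>0$ with $|\lambda h_i|>1+|B_ib|$ for all $i$. At a time $T$ shortly after a reachable state, append the spike $\lambda a^0$ to $\eta$ and the spike $b$ to $\nu$. Then $\nA{\nu_p}\le\varepsilon_p$ and $(HN(T))_n\ge(1-2\kappa)\Lambda$.

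Modulo $1$, these spikes translate the state by a fixed vector. By Step~2 we can therefore choose the state and the delay so that $\{u_i(T)\}$ and $\{\tilde u_i(T)\}$ are nonzero and their difference is within $2\kappa$ of $\sgn G_{ni}$, for all hidden $i$. Both potentials have the sign of $h_i$, so this difference equals $u_i(T)-\tilde u_i(T)$. For the output neuron, $u_n(T)-\tilde u_n(T)>-2$. Now~\eqref{eq:linear} gives
\[
E\ge(1-2\kappa)(\Lambda+R-1)-2 ,
\]
and letting $\kappa\to0$ completes the proof. \qed

\end{document}
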